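# A Short Validity Proof for Prediction-Powered Confidence Intervals for Average Treatment Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

A confidence interval (CI) for the average treatment effect (ATE) can draw on a large confounded dataset as well as a small unconfounded one. Wang et al. (2025) construct such a CI by prediction-powered inference, and their main theorem states that it is asymptotically valid. We give a short, self-contained proof. The key idea is to measure the error of the estimated scores in one norm that controls both the center and the width of the CI. What remains is one conditional variance computation and one Lindeberg array. The proof gives exact limiting coverage, needs no clipping of the estimated propensity score, and allows a predictor that does not converge. The printed theorem leaves its regularity conditions implicit and is false without them, so we state them and give counterexamples. Finally, we extend the proof to randomized trials combined with observational data.

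## 1 Introduction

Medical evidence about a treatment often comes from sources of unequal quality. A small dataset $\mathcal D^1$ may record all confounders, while a large dataset $\mathcal D^2$ does not. Wang et al. (2025) train a predictor of the treatment effect on $\mathcal D^2$ and remove its bias with augmented inverse-propensity weighted (AIPW) scores from $\mathcal D^1$. Their Theorem 4.2 states that the resulting CI is asymptotically valid. We ask *how little is needed to prove this*.

**Why is a central limit theorem not enough?** The estimated nuisance functions enter both the center and the width of the CI. The original proof treats the center and asserts that the variance estimates are consistent. It also divides by the limiting ratio of the sample sizes, which may be zero, and it treats the trained predictor as fixed. The usual remedies lengthen the proof.

**Intuition behind our proof:** The center of the CI is a sum of scores, and its width is a Euclidean length. Both are therefore Lipschitz for the norm

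$$\|y\|_*=\Big|\sum_k y_k\Big|+\Big(\sum_k y_k^2\Big)^{1/2}.\tag{1}$$

The score error consists of a centered part and a product of two estimation errors. For the centered part, the two terms in (1) have the *same* conditional second moment. For the product, both terms are at most the $\ell^1$ norm. Hence, one calculation handles the center and the width together.

Our **main contributions** are: (1) We give a complete proof whose only non-elementary input is Lindeberg's central limit theorem (CLT). (2) We make the regularity conditions explicit and show by examples why they are needed. (3) We obtain the result for randomized controlled trials (RCTs) from the same proof.

## 2 Related Work

Three lines of work are relevant.

**Cross-fitted ATE estimation:** The AIPW score is due to Robins et al. (1994). Its cross-fitted analysis appears in Chernozhukov et al. (2018), Kennedy (2022), and Wager (2024). We take the expansion of the score error, the conditioning on held-out covariates, and the Cauchy–Schwarz step from Wager's argument, which Wang et al. also follow. Dorn (2025) studies the stronger nuisance conditions needed under weak overlap.

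**Variance estimation:** The width is usually treated in a second argument. For example, Chernozhukov et al. (2023) prove a separate variance theorem, using bounded estimated weights and fourth moments. Comparing empirical standard deviations by the triangle inequality is standard; a recent instance is arXiv:2612.41791. The link between asymptotic normality and the convergence of sums of squares goes back to Raikov (1938).

**Prediction-powered inference (PPI):** The form of the CI comes from Angelopoulos et al. (2023). Van der Laan and van der Laan (2026) relate PPI to AIPW. Zhang and Bradic (2022) give semi-supervised CIs for the ATE that allow a vanishing ratio of sample sizes. They assume more than two moments and estimated propensities bounded away from 0 and 1. Jung and Yang (2026) study a tuned version of the estimator when $\mathcal D^1$ is an RCT.

The closest proof is thus Wager's or Kennedy's argument, followed by a variance argument and the two-sample CLT of PPI. Our tools are the same classical ones. Our contribution is to arrange them so that several steps disappear (see Appendix C).

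## 3 Problem Setup

**Setting:** The dataset $\mathcal D^1$ consists of i.i.d. copies $(X_i,A_i,Y_i)$, $i\le n$, of covariates $X$, a treatment $A\in\{0,1\}$, and an outcome $Y$. The independent i.i.d. dataset $\mathcal D^2$ has the same covariate distribution and is split in half. One half is used to train a predictor $f$ of the conditional treatment effect, written $\hat\tau_2(\cdot)$ by Wang et al. The other half supplies covariates $X_{n+1},\dots,X_{n+N}$. Moments of expressions in $f(X)$ are taken with $f$ held fixed. We write $\|\cdot\|$ for the Euclidean norm and $\mathbb E[Z;E]=\mathbb E[Z\mathbf 1_E]$.

**Target estimand:** We seek $\tau=\mathbb E[Y(1)-Y(0)]$ in the population of $\mathcal D^1$, where the potential outcomes are integrable. Let $\pi_a(x)=P(A=a\mid X=x)$. Let $\mu_a(x)$ and $\sigma_a^2(x)$ be the mean and variance of $Y$ given $X=x$ and $A=a$. The oracle AIPW score is

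$$\phi=\phi^{(1)}-\phi^{(0)},\qquad \phi^{(a)}=\mu_a(X)+\frac{\mathbf 1\{A=a\}}{\pi_a(X)}\big(Y-\mu_a(X)\big).$$

**Confidence interval:** Split $\mathcal D^1$ into a fixed number of folds. The estimated score $\hat\phi_i$ uses estimates $\hat\mu_a$ and $\hat\pi_a\in(0,1)$ trained on the folds that do not contain $i$. Put $\hat\Delta_i=\hat\phi_i-f(X_i)$. The estimator and CI of Wang et al. are

$$\hat\tau^{\rm PP}=\frac1n\sum_{i\le n}\hat\Delta_i+\frac1N\sum_{j>n}f(X_j),\qquad 
\mathcal C_\alpha^{\rm PP}=\Bigg(\hat\tau^{\rm PP}\pm z_{1-\alpha/2}\sqrt{\frac{\hat\sigma_\Delta^2}{n}+\frac{\hat\sigma_f^2}{N}}\Bigg).$$

Here $\hat\sigma^2_\Delta$ and $\hat\sigma^2_f$ are the empirical variances of the terms in the two sums, with divisors $n$ and $N$.

**Assumptions:** We need no causal assumption on $\mathcal D^2$.

**Assumption 3.1 (Identification).** In $\mathcal D^1$, we have $Y=Y(A)$, $0<\pi_1(x)<1$, and $(Y(0),Y(1))\perp\!\!\!\perp A\mid X$.

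This gives $\mathbb E[\phi^{(a)}\mid X]=\mu_a(X)=\mathbb E[Y(a)\mid X]$, so $\mathbb E\phi=\tau$.

**Assumption 3.2 (Nuisance estimation).** For each arm $a$ and each fold $I$, the held-out errors

$$u_i=\hat\mu_a(X_i)-\mu_a(X_i),\qquad v_i=\frac1{\hat\pi_a(X_i)}-\frac1{\pi_a(X_i)}\qquad(i\in I)$$

satisfy (i) $\|u\|\,\|v\|=o_P(\sqrt n)$ and (ii)

$$W:=\sum_{i\in I}\Big[\frac{1-\pi_a(X_i)}{\pi_a(X_i)}\,u_i^2+\pi_a(X_i)\,\sigma_a^2(X_i)\,v_i^2\Big]=o_P(n).$$

**Assumption 3.3 (Second moments).** Both $\phi$ and $f(X)$ have finite variance. With

$$g=f-\mathbb Ef(X),\qquad s^2=\operatorname{Var}(\phi-f(X))+\frac nN\operatorname{Var}(f(X)),$$

we have (i) $P(s\ge c)\to1$ for some $c>0$, and (ii) $\mathbb E[g(X)^2;\,|g(X)|>\varepsilon\sqrt n]\xrightarrow{p}0$ for every $\varepsilon>0$.

These conditions relate to the printed theorem as follows.

- *Rates.* The printed rate conditions have a sign misprint and name no norm. The original proof uses them, in both arms, as rates for held-out root mean squared errors (RMSEs). They then read $o_P(n^{-\alpha_\mu})$ and $o_P(n^{-\alpha_\pi})$, with $\alpha_\mu,\alpha_\pi\ge0$ and $\alpha_\mu+\alpha_\pi\ge1/2$. This implies 3.2(i).
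- *Weights.* The original proof treats the weights in $W$ as bounded. In that case, 3.2(ii) follows from the rates. Our condition also permits unbounded weights.
- *Variance.* The original proof presupposes finite variances. Moreover, $s^2\ge\mathbb E\operatorname{Var}(\phi\mid X)=\sum_a\mathbb E[\sigma_a^2(X)/\pi_a(X)]$. So 3.3(i) is automatic unless $Y$ is a function of $(X,A)$.
- *Predictor.* Condition 3.3(ii) holds for any fixed square-integrable $f$. It also holds if $f$ converges in $L^2$ in probability to a fixed function, or if $\sup|f|=o_P(\sqrt n)$. For nonrandom predictors with $\operatorname{Var}(\phi-f(X))\to\sigma_\Delta^2\in(0,\infty)$, it is *equivalent* to the oracle CLT with variance $\sigma_\Delta^2$ that the original proof invokes. This is because Lindeberg's condition is necessary when the largest share of the variance tends to zero (Feller, 1971, §XV.6).

⇒ The assumptions cover the setting of the original proof. Appendix B shows that coverage can tend to zero if these implicit conditions are omitted.

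## 4 Our proof of validity for multiple observational datasets

**Overview:** The proof has four steps. Ⓐ We express coverage through a single vector. Ⓑ We show that nuisance estimation barely moves this vector in the norm (1). Ⓒ We analyze the oracle vector. Ⓓ We combine the two.

**Step Ⓐ: One vector for both datasets.** We work on the event $s\ge c$, whose probability tends to one. Define $\xi\in\mathbb R^{n+N}$ by

$$\xi_i=\frac{\phi_i-\tau-g(X_i)}{s\sqrt n}\quad(i\le n),\qquad \xi_j=\frac nN\cdot\frac{g(X_j)}{s\sqrt n}\quad(j>n).$$

Define $\hat\xi$ in the same way with $\hat\phi_i$ in place of $\phi_i$. Let $S(y)=\sum_k y_k$. Let $R(y)$ be the Euclidean length of $y$ after each of its two blocks is centered at its own mean. Then

$$S(\hat\xi)=\frac{\sqrt n}{s}(\hat\tau^{\rm PP}-\tau),\qquad R(\hat\xi)=\frac{\sqrt n}{s}\sqrt{\frac{\hat\sigma_\Delta^2}{n}+\frac{\hat\sigma_f^2}{N}},$$

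and therefore

$$\tau\in\mathcal C_\alpha^{\rm PP}\iff |S(\hat\xi)|<z_{1-\alpha/2}\,R(\hat\xi).\tag{2}$$

Centering is an orthogonal projection, so $|R(y)-R(y')|\le\|y-y'\|$. With $d=(\hat\phi_i-\phi_i)_{i\le n}$, this gives

$$|S(\hat\xi)-S(\xi)|+|R(\hat\xi)-R(\xi)|\le\frac{\|d\|_*}{s\sqrt n}.\tag{3}$$

**Step Ⓑ: Nuisance error.** The vector $d$ does not involve $\mathcal D^2$.

**Lemma 4.1.** *Under Assumptions 3.1 and 3.2, $\|d\|_*=o_P(\sqrt n)$.*

*Proof.* See Appendix A.1. ∎

**Step Ⓒ: Oracle vector.** Given $f$, the coordinates of $\xi$ are independent and centered, and their variances sum to one.

**Lemma 4.2.** *Under Assumptions 3.1 and 3.3, if $n,N\to\infty$ with $n/N\to p\in[0,1]$, then $S(\xi)\Rightarrow\mathcal N(0,1)$ and $R(\xi)\xrightarrow{p}1$.*

*Proof.* See Appendix A.1. ∎

**Step Ⓓ: Coverage.** We now obtain Theorem 4.2 of Wang et al., with an exact limit in place of their lower bound on the limit superior.

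**Theorem 4.3 (Validity of the prediction-powered CI).** *Let Assumptions 3.1–3.3 hold, and let $n,N\to\infty$ with $n/N\to p\in[0,1]$. Then, for every $\alpha\in(0,1)$,*

$$P\big(\tau\in\mathcal C_\alpha^{\rm PP}\big)\to1-\alpha.$$

*Proof.* See Appendix A.2. ∎

## 5 Extension of our proof to RCT + observational datasets

When $\mathcal D^1$ is an RCT, the propensity score is known. Wang et al. then use the inverse-propensity weighted score

$$\hat\phi=\phi=\frac{AY}{\pi_1(X)}-\frac{(1-A)Y}{\pi_0(X)}.$$

The following is their Theorem 5.2, with the misprints in the control denominator and the variance formulas corrected.

**Theorem 5.1 (Validity with an RCT).** *Let Assumptions 3.1 and 3.3 hold for this score, and let $n,N\to\infty$ with $n/N\to p\in[0,1]$. Then $P(\tau\in\mathcal C_\alpha^{\rm PP})\to1-\alpha$.*

*Proof.* See Appendix A.3. ∎

## 6 Discussion

**Relevance:** The proof shows why confounding in $\mathcal D^2$ cannot affect validity. The outcomes in $\mathcal D^2$ enter only through $f$, and the mean of $f$ cancels in Step Ⓐ.

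**Limitations & future work:** The guarantee is asymptotic and concerns a fixed distribution. It requires a shared covariate distribution, and it does not imply that the CI is shorter than one based on $\mathcal D^1$ alone. Since (3) is deterministic, it may also be useful for finite-sample bounds.

## References

- A. N. Angelopoulos, S. Bates, C. Fannjiang, M. I. Jordan, and T. Zrnic. Prediction-powered inference. *Science*, 2023.
- R. R. Bahadur and L. J. Savage. The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics*, 1956.
- P. Billingsley. *Probability and Measure*, 3rd ed. Wiley, 1995.
- V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins. Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*, 2018.
- V. Chernozhukov, W. K. Newey, and R. Singh. A simple and general debiased machine learning theorem with finite sample guarantees. *Biometrika*, 2023. arXiv:2105.15197.
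- J. Dorn. How much weak overlap can doubly robust t-statistics handle? arXiv:2504.13273, 2025.
- *Doubly robust causal inference in vertically federated data.* arXiv:2612.41791.
- W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, 1971.
- Y. Jung and S. Yang. Prediction-powered data fusion for treatment effect estimation. arXiv:2610.12332, 2026.
- E. H. Kennedy. Semiparametric doubly robust targeted double machine learning: a review. arXiv:2203.06469, 2022.
- D. A. Raikov. On a connection between the central limit law of the theory of probability and the law of large numbers. *Izv. Akad. Nauk SSSR Ser. Mat.*, 1938.
- J. M. Robins, A. Rotnitzky, and L. P. Zhao. Estimation of regression coefficients when some regressors are not always observed. *JASA*, 1994.
- L. van der Laan and M. van der Laan. Calibeating prediction-powered inference. arXiv:2604.21260, 2026.
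- S. Wager. *Causal Inference: A Statistical Learning Approach.* Book draft, 2024.
- Y. Wang, M. Schröder, D. Frauen, J. Schweisthal, K. Hess, and S. Feuerriegel. Constructing confidence intervals for average treatment effects from multiple datasets. *ICLR*, 2025. arXiv:2412.11511.
- Y. Zhang and J. Bradic. High-dimensional semi-supervised learning: in search of optimal inference of the mean. *Biometrika*, 2022. arXiv:1902.00772.

## A Proofs

We use **Lindeberg's CLT** (Billingsley, 1995, Theorem 27.2). For each $n$, let the $\xi_k$ be finitely many independent centered variables whose variances sum to one. If $L(\varepsilon):=\sum_k\mathbb E[\xi_k^2;\,|\xi_k|>\varepsilon]\to0$ for every $\varepsilon>0$, then $\sum_k\xi_k\Rightarrow\mathcal N(0,1)$.

### A.1 Supporting lemmas

**Proof of Lemma 4.1.** By the triangle inequality, it suffices to treat one arm $a$ and one fold $I$. With $B_i=\mathbf 1\{A_i=a\}$, we have for $i\in I$

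$$\hat\phi_i^{(a)}-\phi_i^{(a)}=\underbrace{u_i\Big(1-\frac{B_i}{\pi_a(X_i)}\Big)+v_iB_i\big(Y_i-\mu_a(X_i)\big)}_{m_i}-\underbrace{B_iu_iv_i}_{r_i}.$$

By Cauchy–Schwarz, $\|r\|_*\le2\sum_i|r_i|\le2\|u\|\|v\|=o_P(\sqrt n)$.

Let $\mathcal G$ consist of the other folds and the covariates in $I$. Given $\mathcal G$, the vectors $u$ and $v$ are fixed, and the $m_i$ are independent and centered. The two summands of $m_i$ are conditionally uncorrelated, since the second has mean zero even given $A_i$. Hence

$$\mathbb E[S(m)^2\mid\mathcal G]=\mathbb E[\|m\|^2\mid\mathcal G]=W,$$

so $\mathbb E[\|m\|_*\mid\mathcal G]\le2\sqrt W$. By Markov's inequality and bounded convergence,

$$P(\|m\|_*>\varepsilon\sqrt n)\le\mathbb E\min\{1,\,2\varepsilon^{-1}\sqrt{W/n}\}\to0.\qquad∎$$

**Proof of Lemma 4.2.** First let $f$ be nonrandom, though it may vary with $n$. Eventually $s\ge c$ and $n/N\le2$. With $M=\max\{|\phi-\tau|,|g(X)|\}$, the two blocks of $\xi$ give

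$$L(\varepsilon)\le\frac{4+n/N}{c^2}\,\mathbb E\big[M^2;\,M>\varepsilon c\sqrt n/2\big]\to0.$$

The limit holds by Assumption 3.3, because the truncated moment of $M$ is at most the sum of those of $|\phi-\tau|$ and $|g(X)|$. Thus $S(\xi)\Rightarrow\mathcal N(0,1)$. Splitting each $\xi_k^2$ at $|\xi_k|=\varepsilon$ gives

$$\mathbb E\big|\|\xi\|^2-1\big|\le\Big(\sum_k\mathbb E[\xi_k^4;\,|\xi_k|\le\varepsilon]\Big)^{1/2}+2L(\varepsilon)\le\varepsilon+2L(\varepsilon),$$

so $\|\xi\|^2\xrightarrow{p}1$. Centering removes

$$\|\xi\|^2-R(\xi)^2=\frac1n\Big(\sum_{i\le n}\xi_i\Big)^2+\frac1N\Big(\sum_{j>n}\xi_j\Big)^2,$$

whose mean is at most $1/n+1/N$. Hence $R(\xi)\xrightarrow{p}1$.

Now let $f$ be random. Every subsequence has a further subsequence along which, almost surely, $s\ge c$ eventually and the limit in 3.3(ii) holds for all rational $\varepsilon>0$. Since $f$ is independent of the evaluation data, the nonrandom case applies conditionally on $f$ along this subsequence. Bounded convergence removes the conditioning. The first subsequence was arbitrary, so both limits hold along the full sequence. ∎

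### A.2 Proof of Theorem 4.3

By Lemma 4.1, the right side of (3) tends to zero in probability. Lemma 4.2 then gives $S(\hat\xi)\Rightarrow\mathcal N(0,1)$ and $R(\hat\xi)\xrightarrow{p}1$. By Slutsky's lemma, the event in (2) has limiting probability $1-\alpha$. ∎

### A.3 Proof of Theorem 5.1

Assumption 3.1 again gives $\mathbb E\phi=\tau$. Step Ⓐ and Lemma 4.2 use no other property of $\phi$ beyond Assumption 3.3. Since $d=0$, the argument of Appendix A.2 applies. ∎

## B Additional theoretical results

Each example below satisfies the printed hypotheses of Wang et al., with the sign of the rates corrected and the rates read either pointwise or as RMSEs. In each, coverage tends to zero. The examples are not used in Appendix A.

Unless stated otherwise, both datasets have $X\sim\mathrm{Uniform}(0,1)$ and $\pi_1=1/2$, and $Y(0)=Y(1)$ is a fair sign independent of $(X,A)$. Thus $\tau=0$. We take $N=n^3$, $f=0$, and exact nuisance functions. Put $E_n=(0,n^{-3/4})$. When $f=0$, coverage requires

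$$\Big|\sum_i\hat\phi_i\Big|\le z_{1-\alpha/2}\|\hat\phi\|.\tag{4}$$

### B.1 The predictor cannot be arbitrary

We use a rare spike, in the spirit of Bahadur and Savage (1956). Let $f(x)=n^2\mathbf 1\{x<n^{-2}\}$, which violates 3.3(ii). With probability tending to one, $f$ vanishes on all of $\mathcal D^1$. The number $K$ of evaluation covariates from $\mathcal D^2$ in the spike satisfies $K/n\xrightarrow{p}1$. Hence $\hat\tau^{\rm PP}=K/n+o_P(1)\xrightarrow{p}1$. The width tends to zero, since $\hat\sigma_\Delta^2=O_P(1)$ and $\hat\sigma_f^2/N\le K/n^2$.

### B.2 Unweighted consistency does not suffice under weak overlap

Let $\pi_1(x)=\sqrt x/2$, so that $\mathbb E\phi^2\le6$. Let $\hat\mu_1=n^{1/3}\mathbf 1_{E_n}$. Its RMSE is $O_P(n^{-1/24})$, so the rates hold with $(\alpha_\mu,\alpha_\pi)=(0,1/2)$, but 3.2(ii) fails.

The set $E_n$ contains $n^{1/4}(1+o_P(1))$ units of $\mathcal D^1$. The expected number of treated units in it is $n^{-1/8}/3$. So, with probability tending to one, $\hat\phi_i=\phi_i+n^{1/3}\mathbf 1_{E_n}(X_i)$ for all $i$. The left side of (4) is then $n^{7/12}(1+o_P(1))$, while the right side is $O_P(\sqrt n)$.

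### B.3 Both arms need a nuisance condition

On $E_n$, set $\hat\mu_0=2$ and $\hat\pi_0=1-\hat\pi_1=1/n$. The RMSEs of $\hat\mu_0$ and $1/\hat\pi_1$ are $O_P(n^{-3/8})$, but Assumption 3.2 fails for $a=0$.

Let $K$ count the controls of $\mathcal D^1$ in $E_n$, so $K\xrightarrow{p}\infty$. Their scores lie in $[n-2,3n]$, and all other scores lie in $[-4,4]$. Thus $\sum_i\hat\phi_i\ge K(n-2)-4n$ and $\|\hat\phi\|\le3n\sqrt K+4\sqrt n$. So (4) fails with probability tending to one.

### B.4 The variance cannot vanish

Let $Y(0)=Y(1)=0$, which violates 3.3(i). Take $\hat\mu_1=1/n$ and $1/\hat\pi_1=2+n^{-1/4}$, so the rates hold with $(\alpha_\mu,\alpha_\pi)=(1/2,0)$. Then $n\hat\phi_i=1-A_i(2+n^{-1/4})$. Hence $n\sum_i\hat\phi_i=-n^{3/4}/2+O_P(\sqrt n)$ and $n\|\hat\phi\|\le2\sqrt n$. Again (4) fails with probability tending to one.

## C Comparison to earlier proofs

The middle column describes the shortest complete proof that we could assemble from the works in Section 2.

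| Task | Wang et al. | Assembled from earlier work | This paper |
|---|---|---|---|
| Nuisance error in the center | Three separate bounds | Sample-splitting lemma, $L^2$ convergence of the score, bias bound | Two bounds (Lemma 4.1) |
| Nuisance error in the width | Asserted | A second argument | No further work |
| Bound on estimated weights | Not stated | Used for $L^2$ convergence of the score | Not needed |
| Combining the datasets | Two CLTs, joined through $1/p$ | Two CLTs and two laws of large numbers | One array (Lemma 4.2) |
| Predictor varying with $N$ | Treated as fixed | A further convergence or moment argument | The same array |

The main saving concerns the product term $r$. A proof through $L^2$ convergence of the score must control the population second moment of this term, which is where a bound on the estimated weights enters. The inequality $\|r\|_*\le2\sum_i|r_i|$ avoids that moment altogether.
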